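# On Dynamic Sensor Selection in Linked Information Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The prediction errors on the links of a sensor network change as its streams evolve, so a selection of sensors must be kept up to date. We determine the time this takes when sensors have uniform costs. Define $\rho_0=1-1/e$ and $\rho_d=1-\rho_{d-1}e^{1/\rho_{d-1}-2}$. This sequence $0.632, 0.584, 0.562,\ldots$ decreases to $1/2$. For networks of size $m$, we give an algorithm with expected approximation ratio $\rho_d-\varepsilon$ and amortized time $\tilde O(m^{1/(d+1)})$ per link update, provided that updates do not depend on its random choices. It reports a selection for any budget $k$ in time $\tilde O(k)$. Under the randomized Strong Exponential Time Hypothesis, we show that ratio $\rho_d+\varepsilon$ requires time $m^{1/d-o(1)}$ per operation, for every $d\ge1$. Under this hypothesis, the optimal exponent is therefore exactly $1/d$ for every ratio strictly between $\rho_d$ and $\rho_{d-1}$, and $1/2$ is the best constant ratio attainable in polylogarithmic time. The same results hold for fully dynamic maximum coverage.**

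## I. Introduction

A sensor can often be switched off because its stream is predictable from that of another sensor. Aggarwal, Bar-Noy and Shamoun [1] represent such relationships by virtual links, label each link with a regression error, and select the sensors that reduce the total error the most. For a fixed network the approximability of this problem is settled. With uniform costs the greedy algorithm has ratio $1-1/e$ [2], and any larger constant is NP-hard to achieve [3].

In practice the network is not fixed. The authors of [1] suggest updating the regressions continuously, and they stress that the selection must be recomputed many times. Two typical causes of change are the following.

(1) The relationship between two streams drifts, so that the error of their link rises or falls.

(2) A sensor is deployed, moved or lost, so that links appear and disappear.

Running the greedy algorithm after every change means reading the whole network each time. Dynamic algorithms for submodular functions avoid this, but have ratio $1/2-\varepsilon$ [4], [5], [6]. Chen and Peng [7] showed that higher ratios are expensive when the objective is a black box. Their bounds do not apply to sensor selection, where the algorithm can inspect and index the links.

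We determine how much update time each level of accuracy requires when costs are uniform. The answer is a staircase. In the table, $m$ is the size of the network and the endpoints are rounded.

| Approximation ratio $\alpha$ | Optimal update time |
|---|---|
| $0.584<\alpha<0.632$ | $m^{1\pm o(1)}$ |
| $0.562<\alpha<0.584$ | $m^{1/2\pm o(1)}$ |
| $0.549<\alpha<0.562$ | $m^{1/3\pm o(1)}$ |
| $\rho_d<\alpha<\rho_{d-1}$ | $m^{1/d\pm o(1)}$ |
| $\alpha\le 1/2$ | at most polylogarithmic |

The upper bounds are unconditional. They are amortized, assume link values in a polynomial range, and give the ratio in expectation for updates fixed in advance. The lower bounds assume the randomized Strong Exponential Time Hypothesis (SETH). Thus recomputing from scratch is essentially optimal at ratio $0.59$, while at ratio $0.58$ the time falls to about $\sqrt m$.

Section II defines the problem, and Section III introduces the fractional model and the ratios $\rho_d$. The algorithm is in Section IV and the matching lower bound is in Section V. Section VI discusses earlier work, and Section VII concludes.

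## II. The Dynamic Sensor Selection Problem

We use the maximization formulation of [1]. There are $n\ge2$ sensors. Sensor $j$ has importance $u_j$, and has error $q_j$ when it is not predicted. A link from $i$ to $j$ has error $p_{ij}\le q_j$. Define the *gain* $w_{ij}=u_j(q_j-p_{ij})$ for a link, $w_{jj}=u_jq_j$, and $w_{ij}=0$ otherwise. The error reduction of a set $S$ is

$$f(S)=\sum_j\max_{i\in S}w_{ij},\qquad f(\emptyset)=0.$$

Every sensor has cost one, and $\mathrm{OPT}_k=\max_{|S|\le k}f(S)$. Our algorithm accepts any nonnegative matrix of gains. Maximum coverage is the case of $0/1$ gains.

An *update* sets one gain to a value in $\{0\}\cup[1,W]$. Initially all gains are zero. A known number $m\ge n$ bounds the number of nonzero gains at any time. Adding or removing a sensor, or changing an importance, takes one update per affected gain.

A *query* names a budget $1\le k\le n$. An algorithm has *ratio* $\alpha$ if, for every sequence of operations fixed in advance, each query returns at most $k$ sensors $S$ with $\mathbb E f(S)\ge\alpha\,\mathrm{OPT}_k$.

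The notation $\tilde O$ hides factors polynomial in $d+1$, $1/\varepsilon$ and $\log(mW)$. We describe arithmetic as exact. The analysis tolerates inverse polynomial errors, so logarithmically many bits of precision suffice.

Randomized SETH [8], combined with the sparsification lemma [9], says the following. For every $\zeta>0$ there is a $\Delta$ such that no randomized algorithm decides the satisfiability of CNF formulas with $N$ variables and $\Delta N$ clauses in time $O(2^{(1-\zeta)N})$.

## III. Fractional Selection Modeling

For a vector $x\ge0$ indexed by sensors, write $|x|=\sum_ix_i$. Let $F(x)$ be the expected value of $f$ when each sensor $i$ is selected independently with probability $1-e^{-x_i}$. This is the Poisson rounding of [10]. Explicitly,

$$F(x)=\sum_j\int_0^\infty\Big(1-\exp\Big(-\sum_{i:\,w_{ij}>z}x_i\Big)\Big)\,dz. \tag{1}$$

Hence $F$ is nondecreasing and concave, with $F(0)=0$.

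**Lemma 1:** If $0<|x|\le k$, then $k$ independent draws from the distribution $x/|x|$ give a set $S$ with $\mathbb Ef(S)\ge F(x)$. If $|x|\ge k$, then $F(x)\le(|x|/k)\,\mathrm{OPT}_k$.

*Proof:* The draws miss a group of sensors of total mass $y$ with probability $(1-y/|x|)^k\le e^{-y}$. By (1), this proves the first claim. For the second, concavity and the first claim give $(k/|x|)F(x)\le F(kx/|x|)\le\mathrm{OPT}_k$. ■

Put $\rho_{-1}=1$, and for $\ell\ge0$ define

$$\sigma_\ell=2-1/\rho_{\ell-1},\qquad \rho_\ell=1-\rho_{\ell-1}e^{-\sigma_\ell}.$$

The next inequality drives the algorithm, and its equality case will determine the hard instance.

**Lemma 2:** The sequence $\rho_\ell$ is strictly decreasing, exceeds $1/2$, and equals $1/2+(1+o(1))/(4\ell)$. For $\rho=\rho_{\ell-1}$ and all $y\ge0$,

$$1-e^{-y}-\rho ye^{-y}\ \ge\ \max\{0,\ \rho_\ell-\rho e^{-y}\}. \tag{2}$$

*Proof:* Suppose that $\sigma=\sigma_\ell\in(0,1]$, which holds for $\ell=0$. Then $\rho_{\ell-1}=1/(2-\sigma)$ and $\rho_\ell=1-e^{-\sigma}/(2-\sigma)$. The bounds $1-\sigma<e^{-\sigma}<1-\sigma/2$ give $1/2<\rho_\ell<\rho_{\ell-1}$, and hence $0<\sigma_{\ell+1}<\sigma_\ell$.

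The recursion has no fixed point in $(0,1]$, so $\sigma_\ell\to0$. Expansion gives $\sigma_{\ell+1}=\sigma_\ell-\sigma_\ell^2+O(\sigma_\ell^3)$. Therefore $1/\sigma_{\ell+1}-1/\sigma_\ell\to1$, which yields the asymptotic formula.

The left side of (2) is nonnegative because $e^y\ge1+y$. The function $e^{-y}(1-\rho+\rho y)$ has its maximum at $y=\sigma_\ell$, where it equals $\rho e^{-\sigma_\ell}=1-\rho_\ell$. This is the other half of (2). ■

## IV. Dynamic Selection Algorithms

We first replace the budget by a price per sensor, and work with set systems. Sensor $i$ covers a set $A_i$ of elements, and a pair $(i,v)$ with $v\in A_i$ is an *incidence*. Section IV-C restores general gains and budgets. Throughout, $\delta>0$ is at most a sufficiently small absolute constant times $1/(d+1)$.

### A. Balancing One Level

Suppose that the elements have weights $r_v\in(0,1]$, and write $r(A)=\sum_{v\in A}r_v$. Given $x$, the *load* of $v$ is $y_v=\sum_{i:v\in A_i}x_i$, and its *residual* is $r_ve^{-y_v}$. The covered weight is $C=\sum_vr_v(1-e^{-y_v})$.

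The procedure in Figure 1 raises $x_i$ when the residual weight of $A_i$ is above a price $\pi$, and lowers $x_i$ when it is below. It also caps the coordinates, so that $L$ later deletions can do little damage. A sensor that ends at the cap is called *saturated*.

```
Algorithm Balance(Sets: A; Weights: r; Price: π; Lifetime: L);
begin
  x = 0;  M = 1;
  repeat
    M0 = M;  cap = δ²·M0/L;        { cap = ∞ if L = 0 }
    for each sensor i with nonempty A_i do
      g = sum of the residuals of the elements of A_i;
      if g > (1+δ)π then x_i = min(cap, x_i + ln(g/((1+δ)π)));
      if g < (1−δ)π then x_i = max(0, x_i + ln(g/((1−δ)π)));
      add the absolute change of C in this step to M;
  until (M ≤ (1+δ³)·M0);
  r'_v = least residual of v during the last pass, for each v;
  return x, r' and the saturated sensors;
end
```

Fig. 1. Balancing one level

**Lemma 3:** On $s\ge1$ incidences, Balance takes time $O(s\delta^{-3}\log(s/\delta))$. With $\bar C=C+1$, its output satisfies:

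- **(a)** $Lx_i\le2\delta\bar C$ for all $i$.
- **(b)** $r'_v\le r_ve^{-y_v}$ for all $v$, and $\sum_v(r_ve^{-y_v}-r'_v)\le2\delta^2\bar C$.
- **(c)** $r'(A_i)\le(1+\delta)\pi$ for every unsaturated $i$.
- **(d)** The sum of $r'(A_i)$ over saturated $i$ is at most $2L/\delta^2$.
- **(e)** $\pi|x|\le\sum_vr_vy_ve^{-y_v}+4\delta\bar C$.

*Proof:* The quantity $g$ is the derivative of $C$ with respect to $x_i$. It stays at least $(1+\delta)\pi$ while $x_i$ is raised, and at most $(1-\delta)\pi$ while $x_i$ is lowered. Each step therefore increases $C-\pi|x|$ by at least $\delta/2$ times the absolute change of $C$. Consequently, at all times,

$$\pi|x|\le C,\qquad \bar C\le M\le1+2C/\delta\le2\bar C/\delta. \tag{3}$$

Every pass except the last multiplies $M$ by more than $1+\delta^3$. Since $C\le s$ and a pass takes $O(s)$ time, the time bound follows.

The cap never decreases, so $Lx_i\le\delta^2M$, which gives (a).

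Let $\Delta_v$ be the total variation of the residual of $v$ during the last pass. Within a step all residuals move in the same direction. Hence

$$\sum_v\Delta_v=M-M_0\le2\delta^2\bar C,$$

which gives (b). An unsaturated sensor has $g\le(1+\delta)\pi$ immediately after its last step, which gives (c).

If $L=0$, no sensor is saturated. Otherwise the final cap is at least $\delta^2\bar C/(2L)$, because $M_0\ge M/2$. Also $\sum_ix_ir'(A_i)\le\sum_vr_vy_ve^{-y_v}\le C$. These two facts give (d).

For (e), let $r_v^{(i)}$ be the residual of $v$ immediately after the last step of sensor $i$. If $x_i>0$, then $\sum_{v\in A_i}r_v^{(i)}\ge(1-\delta)\pi$. Thus

$$(1-\delta)\pi|x|\le\sum_v\ \sum_{i:v\in A_i}x_ir_v^{(i)}.$$

We have $r_v^{(i)}\le r_ve^{-y_v}+\Delta_v$. Moreover, after the last step of $i$, the coordinates of $i$ and of all sensors scanned before it are final, and they contribute to the load at that moment. The inner sum is therefore at most

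$$\int_0^{y_v}\min\{r_ve^{-y_v}+\Delta_v,\ r_ve^{-t}\}\,dt\ \le\ r_vy_ve^{-y_v}+\frac{\Delta_v}{\delta}+\delta r_v(1-e^{-y_v}).$$

Here we split the integral at $1/\delta$ and used $e^{-1/\delta}\le\delta(1-e^{-1/\delta})$. Summing over $v$, and adding $\delta\pi|x|\le\delta C$ from (3), proves (e). ■

### B. A Hierarchy of Levels

Now consider an unweighted set system, initially empty, in which an update inserts or deletes one incidence. Let $m'\ge2$ bound the number of incidences. Fix a price $P\ge d+1$, and put $b=\lceil (m')^{1/(d+1)}\rceil$.

We keep levels $d,d-1,\ldots,0$. Level $\ell$ has a set system $G_\ell$ and weights $r^\ell$. At the top, $G_d$ is the current input and $r^d\equiv1$.

To *rebuild* level $\ell$, we run Balance on $G_\ell$ and $r^\ell$ with

$$\pi_\ell=P/\rho_{\ell-1},\qquad L_\ell=b^\ell-1.$$

Call the resulting vector $x^\ell$, its loads $y^\ell$ and its covered weight $C_\ell$. The output $r'$ becomes $r^{\ell-1}$, so an element absent from $G_\ell$ keeps its weight. These quantities are frozen until the next rebuild of the level.

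A sensor is *marked* at level $\ell$ if it was saturated in the last rebuild of that level, or if its set in $G_\ell$ has changed since then. We maintain the invariant

$$G_{\ell-1}=\{(i,v)\in G_\ell:\ i\text{ is marked at level }\ell,\ \ r_v^{\ell-1}\ge\delta\}. \tag{4}$$

After the $t$-th update we restore (4), and then rebuild, from the top down, every level $\ell$ for which $b^\ell$ divides $t$. Level $0$ is rebuilt every time and has no cap. It therefore has no marked sensors, and $G_{-1}$ is empty.

Let $\mathrm{cov}(O)$ be the number of elements covered by a set $O$ of sensors in the current input. Let $\mathrm{Cov}(x)=\sum_v(1-e^{-y_v})$ be its fractional version.

**Lemma 4:** The hierarchy has amortized update time $b\cdot\mathrm{poly}(P,1/\delta,\log m')$. After every update, $x=\sum_\ell x^\ell$ satisfies, for all $O$,

$$(1+16\delta)\mathrm{Cov}(x)-P|x|\ \ge\ (\rho_d-(d+1)\delta)\,\mathrm{cov}(O)-(1+\delta)P|O|-16\delta P. \tag{5}$$

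*Proof:* We start with the time. Since $\pi_\ell\le2P$, Lemma 3(c) shows that a sensor unmarked at level $\ell$ has at most $4P/\delta$ elements in $G_\ell$ with $r_v^{\ell-1}\ge\delta$. We store this short list during the rebuild. Each level stores weights only for the elements that it saw, and other weights are looked up in higher levels.

An update affects only one sensor $i$. Consider the highest level at which $i$ was unmarked. At that level and above, at most one incidence changes. Below it, the set of $i$ was empty, and its new set is contained in the short list together with the updated element. Thus an update changes at most $4P/\delta+1$ incidences per level.

By Lemma 3(d) and (4), for $\ell\ge1$ we always have

$$|G_{\ell-1}|\le b^\ell\,(2/\delta^3+4P/\delta+1).$$

Also $|G_d|\le b^{d+1}$. Level $\ell$ is rebuilt once per $b^\ell$ updates, so Lemma 3 gives the time bound.

For (5), fix $O$. Let $Q_\ell$ be the set of elements covered by $O$ in the current $G_\ell$, and put $R_\ell=r^\ell(Q_\ell)$. Then $R_d=\mathrm{cov}(O)$ and $R_{-1}=0$. Let $O_\ell$ consist of the sensors of $O$ that are unmarked at level $\ell$ and have a nonempty set in $G_\ell$. By (4), the sets $O_\ell$ are disjoint.

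Multiply (2) at $y=y_v^\ell$ by $r_v^\ell$. Use its second bound for $v\in Q_\ell$ and its first bound for all other $v$. Summing, and applying parts (e) and (b) of Lemma 3, gives

$$\rho_\ell R_\ell\le C_\ell-P|x^\ell|+6\delta\bar C_\ell+\rho_{\ell-1}\,r^{\ell-1}(Q_\ell).$$

Every element of $Q_\ell$ has $r^{\ell-1}_v<\delta$, or is covered by $O_\ell$ in $G_\ell$, or belongs to $Q_{\ell-1}$. The sets of sensors in $O_\ell$ have not changed since the rebuild, so Lemma 3(c) applies to them. Hence

$$r^{\ell-1}(Q_\ell)\le\delta\,\mathrm{cov}(O)+(1+\delta)\pi_\ell|O_\ell|+R_{\ell-1}.$$

Substituting and summing over the levels, we obtain

$$(\rho_d-(d+1)\delta)\,\mathrm{cov}(O)-(1+\delta)P|O|\ \le\ \sum_\ell(C_\ell+6\delta\bar C_\ell)-P|x|. \tag{6}$$

It remains to compare the frozen values with the current value. Lemma 3(b) gives $r_v^\ell\le\exp(-\sum_{j>\ell}y_v^j)$. By telescoping,

$$\sum_\ell C_\ell\le\sum_v\Big(1-\exp\Big(-\sum_\ell y_v^\ell\Big)\Big).$$

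At most $L_\ell$ incidences have been deleted since level $\ell$ was rebuilt. By Lemma 3(a), they remove at most $2\delta\bar C_\ell$ of its total load. The function $1-e^{-y}$ is increasing and $1$-Lipschitz, so

$$\sum_\ell C_\ell\le\mathrm{Cov}(x)+2\delta\sum_\ell\bar C_\ell.$$

In particular $\sum_\ell\bar C_\ell\le2(\mathrm{Cov}(x)+d+1)\le2(\mathrm{Cov}(x)+P)$. Inserting these two bounds in (6) proves (5). ■

### C. General Gains and Budgets

Consider the prices $\lambda=(\delta/n)(1+\delta)^t$ for $t=0,1,\ldots$, up to the first one that is at least $nW$. There are $\Gamma=O(\delta^{-1}\log(nW/\delta))$ of them. We maintain a vector $z^\lambda$ for each price, with $z^\lambda=0$ for the largest. Put

$$P=\max\{d+1,\ 3\delta^{-2}\ln(4n\Gamma/\delta)\}.$$

For each remaining price, let $\theta=\lambda/\delta^2$. Draw independent uniform numbers $\xi_j\in[0,1)$, once for each $j$, and define

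$$A_i=\Big\{(j,h):\ h\in\mathbb Z,\ \ 1\le h\le\tfrac P\lambda\min(w_{ij},\theta)+\xi_j\Big\}.$$

Run the hierarchy on this system with price $P$, and let $x$ be its vector. Each nonzero gain accounts for at most $P/\delta^2+1$ incidences.

Call $j$ *heavy* if $w_j^*=\max_iw_{ij}$ exceeds $\theta$. We obtain $z^\lambda$ from $x$ by adding, for each heavy $j$, mass $1/\delta$ to one sensor that attains $w_j^*$. These maxima are kept in heaps.

**Lemma 5:** There is an $\eta=O((d+1)\delta)$, with $\eta\ge\delta$, such that at any fixed time the following holds with probability at least $1-\delta$. For all prices $\lambda$ and all sets $O$,

$$(1+\eta)F(z^\lambda)-(1-\eta)\lambda|z^\lambda|\ \ge\ (\rho_d-\eta)f(O)-(1+\eta)\lambda|O|-\eta\lambda. \tag{7}$$

*Proof:* For the largest price, (7) follows from $f(O)\le nW|O|$. Fix another price. Let $f_\theta$ and $F_\theta$ be the objectives with gains truncated at $\theta$.

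The variable $\mathrm{cov}(O)$ is a sum of independent $0/1$ variables, since for each $j$ at most one pair $(j,h)$ has a random status. Its mean is $\mu=(P/\lambda)f_\theta(O)$. The Chernoff bound gives

$$\Pr\big[\,|\mathrm{cov}(O)-\mu|>\delta\mu+\delta P|O|\,\big]\le2e^{-\delta^2P|O|/3}.$$

There are at most $n^s$ sets of size $s$. With probability at least $1-\delta$, no such deviation occurs for any set or any price. In that case,

$$\tfrac\lambda P\mathrm{cov}(O)\ge(1-\delta)f_\theta(O)-\delta\lambda|O|,\qquad \tfrac\lambda P\mathrm{Cov}(x)\le(1+\delta)F_\theta(x)+\delta\lambda|x|.$$

The second bound follows by averaging over the Poisson rounding of $x$, whose expected size is at most $|x|$. Substitution in (5) gives (7) with $F_\theta,f_\theta,x$ in place of $F,f,z^\lambda$.

Now let $H$ be the set of heavy indices, and let $X=\sum_{j\in H}(w_j^*-\theta)$. Clearly $f(O)\le f_\theta(O)+X$. From (1) and $e^{-1/\delta}\le\delta$,

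$$F(z^\lambda)\ge F_\theta(x)+(1-\delta)X,\qquad F(z^\lambda)\ge(1-\delta)\theta|H|.$$

The first bound accounts for the truncated gains, because $1-\delta\ge\rho_d$. The second bounds the price of the added mass: $\lambda|H|/\delta=\delta\theta|H|\le2\delta F(z^\lambda)$. This proves (7). ■

A query with budget $k$ is answered as follows. If $|z^\lambda|\le k$ at the smallest price, we take that vector as $z$. Otherwise there are consecutive prices $\lambda$ and $\lambda'=(1+\delta)\lambda$ with $|z^\lambda|>k\ge|z^{\lambda'}|$. We then let $z$ be the convex combination of these two vectors with $|z|=k$. We return $k$ independent draws from $z/|z|$, or the empty set if $z=0$.

**Theorem 1:** For every integer $d\ge0$ and every $\varepsilon\in(0,1/2)$, dynamic sensor selection with uniform costs has an algorithm with ratio $\rho_d-\varepsilon$, amortized update time $\tilde O(m^{1/(d+1)})$ and query time $\tilde O(k)$.

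*Proof:* Let $\delta$ be a sufficiently small constant times $\varepsilon/(d+1)$. An update causes $\tilde O(1)$ incidence updates in $\tilde O(1)$ hierarchies, each with $m'=\tilde O(m)$. Lemma 4 gives the update time. We store prefix sums of each $x^\ell$ when it is rebuilt, and keep the heavy indices in a balanced tree. Computing the masses $|z^\lambda|$, or making one draw, then takes $\tilde O(1)$ time.

Assume that (7) holds, and let $O$ be optimal for budget $k$. We may assume $\mathrm{OPT}_k\ge1$, since otherwise all gains are zero. If the smallest price is used, then $\lambda k\le\delta\,\mathrm{OPT}_k$, and (7) gives $F(z)\ge(\rho_d-O(\eta))\mathrm{OPT}_k$.

Otherwise, average (7) at $\lambda$ and $\lambda'$ with the coefficients that define $z$. Since $F$ is concave, $|z|=k$ and $|O|\le k$, the price terms nearly cancel:

$$(1+\eta)F(z)\ge(\rho_d-\eta)\mathrm{OPT}_k-O(\eta)\lambda k.$$

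Next apply (7) at $\lambda$ to the empty set. As $|z^\lambda|>k\ge1$, Lemma 1 gives

$$(1-2\eta)\lambda|z^\lambda|\le(1+\eta)F(z^\lambda)\le(1+\eta)\frac{|z^\lambda|}{k}\mathrm{OPT}_k.$$

Thus $\lambda k=O(\mathrm{OPT}_k)$, and again $F(z)\ge(\rho_d-O(\eta))\mathrm{OPT}_k$.

By Lemma 1, the returned set has expected value at least $F(z)$. The failure probability in Lemma 5 costs at most a further $\delta\,\mathrm{OPT}_k$. ■

## V. Lower Bound Results

We now show that every step of the staircase is necessary. The reduction encodes one formula $\varphi$ in two ways. If $\varphi$ is unsatisfiable, the first encoding forces selected sets to overlap as much as random sets would. The second prevents any set from concentrating on the part of the network where it is most needed. If $\varphi$ is satisfiable, both obstacles disappear together at some point of the update sequence.

We write $\mu$ for the uniform probability measure on a finite set, and $[s]=\{1,\ldots,s\}$.

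### A. The Static Component

The following is a standard form of Feige's theorem [3]. We include the argument because we need it for every number of sets.

**Lemma 6:** For every constant $\eta\in(0,1)$, a formula $\varphi$ can be converted in polynomial time into a family $\mathcal B$ of subsets of a set $E$ and an integer $k_0$, with these properties. If $\varphi$ is satisfiable, then $k_0$ members of $\mathcal B$ cover $E$. Otherwise, for every $t$, any $t$ members cover a fraction at most $1-e^{-t/k_0}+\eta$.

*Proof:* For any constant $\gamma>0$, the PCP and parallel repetition theorems [11], [12], in the regular form used in [3], convert $\varphi$ in polynomial time into a projection game. This is a biregular bipartite graph on $X\cup Y$ with label sets of constant size. Each edge projects labels of its endpoint in $X$ to labels of its endpoint in $Y$. If $\varphi$ is satisfiable, some labeling agrees with all projections. Otherwise every labeling agrees with a fraction at most $\gamma$.

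Let $h$ be a large constant, $\gamma=h^{-7}$ and $k_0=|X|$. An element of $E$ consists of a vertex $y\in Y$, a sequence of $h$ edges $x_1y,\ldots,x_hy$ with repetitions allowed, and a coloring of the labels of $y$ with colors in $[h]$. There is one set for each $x\in X$ and each label of $x$. It contains the element if, for some $c$, we have $x=x_c$ and the $c$-th edge projects the label to one of color $c$. A perfect labeling gives $k_0$ sets that cover $E$.

Suppose that $\varphi$ is unsatisfiable, and take $\tau k_0$ sets. We may assume $\tau\le\ln(1/\eta)$, since otherwise the claim is trivial. The chosen sets give each $x$ a list of labels, of average length $\tau$. For a random element, some $x_c$ has a list longer than $h^2$ with probability at most $\tau/h$.

For two fixed positions, the probability that both lists have length at most $h^2$ and their projections intersect is at most $h^4\gamma$. To see this, label each $x$ randomly from its list. Label each $y$ by choosing a random incident edge and projecting a fresh random label from the list at its other end. The expected fraction of agreeing edges is at least $h^{-4}$ times the probability in question.

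If the $h$ projected lists are disjoint, the coloring leaves the element uncovered with probability at least $(1-1/h)^s$, where $s$ is the total length of the lists. Since $\mathbb Es=h\tau$, Jensen's inequality shows that the uncovered fraction is at least $(1-1/h)^{h\tau}-\tau/h-h^6\gamma$. For large $h$, this is at least $e^{-\tau}-\eta$. ■

### B. The Algebraic Component

Let $\varphi$ have $N$ variables and $O(N)$ clauses. Split its variables into two parts, with assignments denoted by $\alpha$ and $\beta$. We adapt the set disjointness protocol of [13], as used in [14]. The additional property we need is that one satisfying assignment yields enough sets to *partition* the accepting region.

**Lemma 7:** Fix $\sigma\in(0,1)$. There are a set $\Omega$ of size $2^{o(N)}$, an integer $K$, a region $U_\beta\subseteq\Omega$ for each $\beta$, and a family $\mathcal A_\alpha$ of $2^{o(N)}$ subsets of $\Omega$ for each $\alpha$. Each can be constructed in time $2^{o(N)}$, and they satisfy:

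- **(a)** All regions have the same measure $\sigma+o(1)$, and every $A\in\mathcal A_\alpha$ has measure $\mu(U_\beta)/K$.
- **(b)** If $(\alpha,\beta)$ satisfies $\varphi$, then $K$ members of $\mathcal A_\alpha$ partition $U_\beta$.
- **(c)** Otherwise, $\mu(A\cap U_\beta)=(\sigma+o(1))\mu(A)$ for all $A\in\mathcal A_\alpha$, uniformly in $\alpha$, $\beta$ and $A$.

*Proof:* Arrange the clauses in a $T\times T$ array, with $T=\Theta(\sqrt N)$. Let $a_i\in\{0,1\}^T$ indicate the clauses of row $i$ that $\alpha$ does not satisfy, with zeros in unused positions. Define $b_i$ from $\beta$ in the same way.

Take a prime $Q\in[T^2,2T^2]$, and work in the field $\mathbb F=\mathbb F_Q$. Since $Q>T$, the pair $(\alpha,\beta)$ satisfies $\varphi$ exactly when $\langle a_i,b_i\rangle=0$ in $\mathbb F$ for all $i\in[T]$.

Let $a(X)$ and $b(X)$ be the vectors of polynomials of degree less than $T$ with $a(i)=a_i$ and $b(i)=b_i$. Put $Z(X)=\prod_{i\in[T]}(X-i)$. For $s\in\mathbb F^T$, define

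$$a^s(X)=a(X)+Z(X)\,s.$$

This modification does not change the values on $[T]$. Fix $H\subset\mathbb F$ of size $\lfloor\sigma Q\rfloor$, and let

$$\Omega=(\mathbb F\setminus[T])\times\mathbb F\times\mathbb F^T\times\mathbb F,\qquad U_\beta=\{(\omega,r,y,z):\ z-r\langle y,b(\omega)\rangle\in H\}.$$

For each $s\in\mathbb F^T$, each $h\in H$ and each polynomial $\Psi$ of degree less than $T$, the family $\mathcal A_\alpha$ contains

$$A_{s,h,\Psi}=\big\{\big(\omega,\ r,\ a^s(\omega),\ rZ(\omega)\Psi(\omega)+h\big):\ \omega\in\mathbb F\setminus[T],\ r\in\mathbb F\big\}.$$

All sizes are $Q^{O(T)}=2^{o(N)}$. Each set has measure $Q^{-T-1}$, and each region has measure $|H|/Q$. Hence (a) holds with $K=Q^T|H|$.

Put $D=Z\Psi-\langle a^s,b\rangle$, a polynomial of degree less than $2T$. The point of $A_{s,h,\Psi}$ indexed by $(\omega,r)$ lies in $U_\beta$ exactly when $rD(\omega)+h\in H$.

Suppose that $(\alpha,\beta)$ satisfies $\varphi$. For each $s$, the polynomial $\langle a^s,b\rangle$ vanishes on $[T]$. It therefore equals $Z\Psi_s$ for some $\Psi_s$ of degree less than $T$, and the sets $A_{s,h,\Psi_s}$ lie in $U_\beta$. A point $(\omega,r,y,z)\in U_\beta$ lies in exactly one of them: $y$ determines $s$ because $Z(\omega)\ne0$, and $z$ then determines $h\in H$. This proves (b).

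Otherwise $D(i)\ne0$ for some $i\in[T]$, whatever $s$ and $\Psi$ are. Then $D(\omega)\ne0$ for all but a fraction $2T/(Q-T)=o(1)$ of the values $\omega$. For each such $\omega$, the value $rD(\omega)+h$ is uniform in $\mathbb F$ when $r$ is uniform. This proves (c). ■

### C. The Reduction

**Theorem 2:** Assume randomized SETH. Fix an integer $d\ge1$ and constants $\varepsilon>0$, $0<\zeta\le1/d$ and $c\ge1$. No algorithm for dynamic sensor selection has ratio $\rho_d+\varepsilon$, amortized update time $O(m^{1/d-\zeta})$ and query time $O(k^cm^{1/d-\zeta})$. This holds even if the algorithm may preprocess an initial network for time $O(m^c)$, all costs, importances and errors $q_j$ equal one, and all links have error zero.

*Proof:* Suppose that such an algorithm exists. Let $\varphi$ have $N$ variables and $O(N)$ clauses.

*Constants.* For $0\le j\le d$, put $\nu_j=\sigma_j\prod_{\ell=j+1}^d(1-\sigma_\ell)$. These numbers are positive, and they sum to one because $\sigma_0=1$. Define the concave function

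$$g(y_0,\ldots,y_d)=\sum_{j=0}^d\nu_j\Big(1-\exp\Big(-\sum_{\ell=j}^dy_\ell\Big)\Big).$$

Write $\bar\sigma=(\sigma_0,\ldots,\sigma_d)$. As a function of $d$, the number $e_d=1-g(\bar\sigma)$ obeys

$$e_d=e^{-\sigma_d}\big(\sigma_d+(1-\sigma_d)e_{d-1}\big),\qquad e_{-1}=0.$$

If $e_{d-1}=1-\rho_{d-1}$, the bracket equals $\rho_{d-1}$. By induction, $g(\bar\sigma)=\rho_d$. Let $\kappa_\ell=\sigma_\ell\,\partial_\ell g(\bar\sigma)>0$.

*Components.* Take $(E,\mathcal B,k_0)$ from Lemma 6 with $\eta=\varepsilon/4$. Put $a=\lfloor N/(2cd)\rfloor$.

For $1\le\ell\le d$, apply Lemma 7 with density $\sigma_\ell$, letting $\alpha$ assign the first $\ell a$ variables and $\beta_\ell$ assign the rest. Denote the space by $\Omega_\ell$, the region of $\beta_\ell$ by $U_\ell$, and the partition size by $K_\ell$. Let $\mathcal A_\ell$ collect the families of all $\alpha$, so that it has at most $2^{\ell a+o(N)}$ members. For $\ell=0$, take a one-point space with $U_0=\Omega_0$, $\mathcal A_0=\{\Omega_0\}$ and $K_0=1$.

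We can multiply $K_\ell$ by any positive integer $s$. To do so, multiply the space and the regions by $[s]$, and replace each set $A$ by the sets $A\times\{t\}$ for $t\in[s]$. This preserves properties (a)–(c). Let $K$ be $N$ times the largest original partition size. We may then arrange that

$$K_\ell=(\kappa_\ell+o(1))K\qquad\text{for all }\ell.$$

The budget is $k=k_0\sum_\ell K_\ell=2^{o(N)}$.

*The network.* There is a *target* sensor for each point of $\Omega_0\times\cdots\times\Omega_d\times E\times[kN]$. Let $J=2^{o(N)}$ be their number. There is also a *hub* sensor of level $\ell$ for each pair $(A,B)\in\mathcal A_\ell\times\mathcal B$.

An assignment $\beta_1$ determines $\beta_2,\ldots,\beta_d$ by restriction, and so determines all regions. Given $\beta_1$, the *base* of a hub $(A,B)$ of level $\ell$ is

$$\{(z_0,\ldots,z_d):\ z_\ell\in A,\ \ z_j\notin U_j\text{ for all }j>\ell\}.$$

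The hub has a link to every target whose first $d+1$ coordinates lie in its base and whose $E$-coordinate lies in $B$. There are no other links. We can take $m=2^{da+o(N)}$. The gains of selected sensors on themselves total at most $k\le J/N$.

Partition $\Omega_0\times\cdots\times\Omega_d$ into the layers

$$\Lambda_j=\{z:\ z_j\in U_j,\ \ z_\ell\notin U_\ell\text{ for all }\ell>j\}.$$

They have measures $\mu(\Lambda_j)=\nu_j+o(1)$.

*Satisfiable formulas.* Let $\beta_1$ come from a satisfying assignment. By Lemma 7(b), for every $\ell$ there are $K_\ell$ bases of level $\ell$ that partition $\Lambda_\ell$. Pair each with the $k_0$ sets that cover $E$. The resulting $k$ hubs cover all targets, so $\mathrm{OPT}_k\ge J$.

*Unsatisfiable formulas.* Fix any $\beta_1$. Consider a selection with $t_\ell$ hubs of level $\ell$, where $\sum_\ell t_\ell\le k$. Put $y_\ell=\sigma_\ell t_\ell/(k_0K_\ell)$, which is $O(1)$.

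By Lemma 7(a) and (c), a set $A\in\mathcal A_\ell$ occupies a fraction $(\sigma_\ell+o(1))/K_\ell$ of $U_\ell$. For $\ell\ge1$, the same estimate holds for the complement of $U_\ell$. By the product structure, a base of level $\ell$ occupies a fraction $(\sigma_\ell+o(1))/K_\ell$ of every layer $\Lambda_j$ with $j\le\ell$. It misses the other layers.

Let $t(z)$ be the number of selected hubs whose base contains $z$. The average of $t(z)/k_0$ over $\Lambda_j$ is then $\sum_{\ell\ge j}y_\ell+o(1)$. By Lemma 6, the hubs cover a fraction at most $1-e^{-t(z)/k_0}+\eta$ of the targets above $z$. Jensen's inequality on each layer bounds the total covered fraction by $g(y)+\eta+o(1)$. By concavity and the choice of the $K_\ell$,

$$g(y)\le g(\bar\sigma)+\sum_\ell\kappa_\ell\Big(\frac{t_\ell}{k_0K_\ell}-1\Big)\le\rho_d+\frac{k}{k_0K}-\sum_\ell\kappa_\ell+o(1)=\rho_d+o(1).$$

For large $N$, every selection therefore has value less than $(\rho_d+\varepsilon/2)J$.

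*The update sequence.* Enumerate all $\beta_1$ in lexicographic order, with later variables more significant. For each one, update the links, issue a query with budget $k$, and evaluate the answer in time $2^{o(N)}$. Accept if some answer has value at least $(\rho_d+\varepsilon/2)J$.

The sequence does not depend on the algorithm's answers. An unsatisfiable formula is never accepted. For a satisfiable formula, one answer has expected value at least $(\rho_d+\varepsilon)J$ and never exceeds $2J$. We then accept with probability at least $\varepsilon/4$, which a constant number of repetitions amplifies.

The links of level $d$ never change. For $\ell<d$, the links of level $\ell$ depend only on $\beta_{\ell+1}$, which changes at most $2^{N-(\ell+1)a}$ times. Each change requires at most $2^{\ell a+o(N)}$ updates. There are thus at most $2^{N-a+o(N)}$ updates and queries in all.

Each operation takes amortized time at most $2^{a-\zeta da+o(N)}$, and preprocessing takes time $2^{N/2+o(N)}$. The total time is at most

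$$2^{(1-\zeta/(2c))N+o(N)}.$$

The saving in the exponent does not depend on the clause density. This contradicts randomized SETH. ■

**Theorem 3:** Consider uniform costs, $W\le m^{O(1)}$, and algorithms with query time $k\cdot m^{o(1)}$. Ratio $1/2$ is attainable with polylogarithmic amortized update time. Under randomized SETH, for every $d\ge1$ and every constant $\alpha\in(\rho_d,\rho_{d-1})$, the optimal exponent of $m$ in the amortized update time for ratio $\alpha$ is exactly $1/d$. Under the same hypothesis, no constant ratio above $1/2$ is attainable with update time $m^{o(1)}$.

*Proof:* For the first claim, use Theorem 1 with $d=\lceil\log_2m\rceil$ and $\varepsilon=\rho_d-1/2$, which is $\Theta(1/\log m)$ by Lemma 2. For the second, use Theorem 1 with $d-1$ and Theorem 2 with $d$. The third follows from Theorem 2, because $\rho_d\to1/2$. ■

## VI. Related Work

The link-based model comes from [1], which gives a static greedy algorithm and an integer program. Fully dynamic maximization of a monotone submodular function under a cardinality constraint was studied in [4], [5], [6]. Those algorithms have ratio $1/2-\varepsilon$, and their work is measured in evaluations of the objective. Our bounds count running time per changed link.

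The closest work is that of Chen and Peng [7]. In the value oracle model, they show that ratio $1/2+\varepsilon$ needs polynomially many queries per update, and that ratio $0.584$ needs linearly many. Thus the barrier at $1/2$ and the numerical value of our first step already appear there for black-box functions. Theorem 2 establishes such barriers for explicitly given coverage instances, and Theorem 1 shows that the whole sequence $\rho_d$ is attained. We know of no earlier matching trade-off between the ratios $1/2$ and $1-1/e$. Peng [15] proves a SETH lower bound for fully dynamic influence maximization, a more general problem in which influence travels along paths.

Our nested layers follow the hard coverage instance of Feldman, Norouzi-Fard, Svensson and Zenklusen [16] for one-way communication. Traversing a tree of instances to obtain a dynamic lower bound follows [7]. The use of the Aaronson–Wigderson protocol [13] for fine-grained inapproximability is due to Abboud, Rubinstein and Williams [14]. Adding a multiple of a vanishing polynomial is a standard masking device in zero-knowledge proofs; see, for example, [17]. We use it to obtain the partition in Lemma 7, which allows the composition with Feige's construction [3].

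The algorithm also builds on known tools. Concavity of Poisson rounding was used in [10]. Levels rebuilt at different rates appear in [4], and protection against deletions by spreading a choice over many candidates appears in [18]. Sampling the elements of a coverage instance was developed in [19], [20]. Combining the solutions for two nearby prices follows [21].

## VII. Conclusion

For uniform costs, and assuming randomized SETH, we have determined the update-time exponent of dynamic sensor selection for every constant ratio below $1-1/e$, apart from the breakpoints $\rho_d$ themselves. One scalar inequality governs both sides: it prices the levels of the algorithm, and its equality case sets the layers of the hard instance.

The lower bounds also apply to non-uniform costs, but the algorithm has been proved only for uniform ones. Whether the same staircase holds for arbitrary costs, or for updates that react to the reported selections, remains open.
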